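\documentclass[a4paper,12pt]{amsart}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\dG}{d_{\mathcal G}}
\newcommand{\Av}{\mathsf{M}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A sharp order barrier for randomized Langevin Monte Carlo]
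{A sharp order barrier for randomized Runge--Kutta Langevin Monte Carlo with $\mathcal C^2$ potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For potentials whose Hessian lies between two positive constants, Li, Shen and Su (2025) proved that randomized midpoint Langevin Monte Carlo with slowly decreasing steps $\gamma_n$ has error $O(\gamma_n^{1/2})$ on test functions with two bounded derivatives. We show that in this setting, in every fixed dimension $d\geq2$, the best exponent among explicit randomized Runge--Kutta schemes is exactly $5/2$. The schemes considered have any fixed number of stages, conditionally Gaussian noise, and bounded random scalar coefficients whose law depends on neither the step size nor the potential. No such scheme has a larger exponent, and one with seven gradient evaluations per step attains $5/2$.
\end{abstract}

\maketitle

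\section{Introduction}
Let $U$ be a potential on $\R^d$ and let $\pi(\dif x)\propto e^{-U(x)}\dif x$. Unadjusted samplers approximate $\pi$ by discretizing the Langevin diffusion
\begin{align}\label{ld}
\dif X_t=-\nabla U(X_t)\dif t+\sqrt2\,\dif B_t .
\end{align}
In the randomized midpoint Langevin Monte Carlo (RLMC), which goes back to Shen and Lee \cite{SL}, a step of size $\gamma$ moves $x$ to
\begin{align}\label{rlmc}
x-\gamma\nabla U\big(x-u\gamma\nabla U(x)+\sqrt{2u\gamma}\,\xi'\big)+\sqrt{2\gamma}\,\xi .
\end{align}
Here $u$ is uniform on $[0,1]$ and, given $u$, each of $\xi,\xi'$ is a standard Gaussian vector. The two vectors come from one Brownian path in \cite{HBE,YKD}, and are independent in Li, Shen and Su \cite{LSS}. Assuming only $m{\rm I}_d\preceq\nabla^2U\preceq L{\rm I}_d$, the latter authors ran \eqref{rlmc} with decreasing steps $\gamma_n$ and obtained the rate $\gamma_n^{1/2}$ in a distance $\dG$ defined by twice differentiable test functions \cite[Theorem 2.6]{LSS}.

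Larger exponents are known under the same hypothesis, for constant steps and in the stronger distance $W_2$. Yu et al. \cite{YKD} proved order $1$ for RLMC. Srinivasan and Nagaraj \cite{SN} reached order $3/2$ with the Poisson midpoint method. Chen et al. \cite{CCLZ} proved order $3/2$ for Heun's method, and gave lower bounds for several individual midpoint methods. When $U$ has more derivatives, higher orders follow from Taylor expansion \cite{AVZ,LV}. The general lower bound of Cao et al. \cite{CLW} concerns pathwise approximation of the underdamped diffusion and does not restrict the sampling error. These results do not tell how far the exponent in \cite{LSS} can be raised if one keeps the hypothesis and the distance, but may change the stages and the randomization.

In this paper we show that the answer is $5/2$, for $d\geq2$ and for explicit Runge--Kutta schemes with bounded random scalar coefficients (Definition \ref{rk}). Theorem \ref{lower} says that no such scheme does better, whatever its number of stages. Theorem \ref{upper} gives a corrected RLMC that attains $5/2$ when the steps decrease slowly enough. A correction is needed, since \eqref{rlmc} has order at most $2$ however $\xi$ and $\xi'$ are coupled (Proposition \ref{two}).

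The obstruction is a spurious drift. The Hessian bounds allow $U$ to carry a periodic ripple of wavelength $\sqrt\gamma$ and height of order $\gamma$. A periodic potential gives the diffusion no net velocity. We prove that for every scheme some ripple gives a net velocity that is cubic in its height, hence of order $\gamma^3/\sqrt\gamma$. This is a ratchet effect in the sense of \cite{Re}, and we detect it with a corrector, as in periodic homogenization \cite{BLP}. Oscillating potentials, discrete correctors, and the fact that shared random coefficients correlate the coordinates are all used in \cite{CCLZ} for specific methods. The new point is an analytic continuation in the wave vectors, which shows that no choice of coefficients removes the drift.

The scheme of Theorem \ref{upper} nests two midpoints, as is done for underdamped dynamics in \cite{ACZ}, and then removes the variance created by the random quadrature. Compensating excess variance is a familiar idea for stochastic gradients \cite{VZT,YWLK}. Here it has to be done with linear combinations of gradients and without a third derivative of $U$. Local errors are summed as in Pag\`es and Panloup \cite{PP} and in \cite{LSS}.

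Section \ref{mr} contains the statements. The lower bounds are proved in Section \ref{seclow} and the upper bound in Section \ref{secup}.

\vspace{10pt}
\textbf{Notations.} We write $b=-\nabla U$, $H=\nabla^2U$ and $V(x)=1+|x|^2$. The generator of \eqref{ld} is $\Acal=\Delta+b\cdot\nabla$ and its semigroup is $P_t$. For vectors and matrices, $z^{\otimes2}=zz^{\mathsf T}$ and $A:A'=\operatorname{tr}(A^{\mathsf T}A')$. The supremum norm of a derivative (with the operator norm for matrices) is $\|\cdot\|$, the norm of $L^2(\pi)$ is $\|\cdot\|_\pi$, and $[f]=\|\nabla f\|+\|\nabla^2f\|$. We put
\begin{align*}
\Gcal=\{h\in\mathcal C^2(\R^d,\R):\|\nabla h\|\leq1,\ \|\nabla^2h\|\leq1\},\qquad
\dG(\mu,\nu)=\sup_{h\in\Gcal}|\mu(h)-\nu(h)| .
\end{align*}
This is the distance of \cite{LSS}, with the normalization that makes it finite written out. Clearly $\dG\leq W_1\leq W_2$. A potential is called \emph{regular} if it is smooth and each of its derivatives of order at least two is bounded.

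\section{Main results}\label{mr}
The two standing assumptions are those of \cite{LSS}. The constants $0<m<L$ are fixed throughout.

\begin{assumption}\label{ass}
$U\in\mathcal C^2(\R^d,\R)$, $m{\rm I}_d\preceq\nabla^2U\preceq L{\rm I}_d$ and $\nabla U(0)=0$.
\end{assumption}

\begin{assumption}\label{steps}
The sequence $\Gamma=(\gamma_n)_{n\geq1}\subset(0,1]$ is non-increasing, $\gamma_n\to0$, $t_n:=\gamma_1+\dots+\gamma_n\to\infty$, and
\begin{align*}
\omega:=\limsup_{n\to\infty}\frac{\gamma_n^{1/2}-\gamma_{n+1}^{1/2}}{\gamma_{n+1}^{3/2}}<\infty .
\end{align*}
\end{assumption}

If $\omega'>\omega$, then $(\gamma_k/\gamma_{k+1})^{1/2}\leq1+\omega'\gamma_{k+1}$ for large $k$. Hence
\begin{align}\label{ratio}
\gamma_k\leq\gamma_ne^{2\omega'(t_n-t_k)}\qquad\text{for all large $k$ and all $n\geq k$.}
\end{align}
It also follows that $\gamma_{k+1}^{-1}-\gamma_k^{-1}$ is bounded, so that $\gamma_n\geq c/n$.

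\begin{definition}\label{rk}
A \emph{randomized Runge--Kutta scheme} consists of an integer $s\geq1$, bounded real random variables $(a_{kl})_{1\leq l<k\leq s+1}$, and a bounded random positive semidefinite matrix $(c_{kl})_{1\leq k,l\leq s+1}$, such that
\begin{align}\label{cons}
\E\sum_{l\leq s}a_{s+1,l}=1,\qquad \E\,c_{s+1,s+1}=1 .
\end{align}
The joint law of $(a,c)$ does not depend on the potential, the step size or the current state. Given $(a,c)$, let $\zeta_1,\dots,\zeta_{s+1}$ be centered jointly Gaussian vectors with covariances $c_{kl}{\rm I}_d$. A step of size $\gamma$ from $x$ computes
\begin{align*}
Z_k=x-\gamma\sum_{l<k}a_{kl}\nabla U(Z_l)+\sqrt{2\gamma}\,\zeta_k,\qquad k=1,\dots,s+1,
\end{align*}
and moves to $Z_{s+1}$. We denote its kernel by $Q_\gamma^U$, and the law after $n$ steps by $\mu_n^U=\delta_xQ^U_{\gamma_1}\cdots Q^U_{\gamma_n}$. The superscript is dropped when the potential is clear.
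\end{definition}

The coefficients may have either sign. The class contains the Euler and Heun schemes, RLMC with Brownian or independent noises, the Poisson midpoint method on a fixed grid, and Picard iterations of any fixed depth on finitely many nodes. Our first result is a barrier for the whole class.

\begin{theorem}\label{lower}
Let $d\geq2$. Fix a randomized Runge--Kutta scheme, a starting point $x$, and steps satisfying Assumption \ref{steps}.

(i) With the supremum taken over the potentials satisfying Assumption \ref{ass},
\begin{align*}
\limsup_{n\to\infty}\ \gamma_n^{-5/2}\sup_U\dG(\mu_n^U,\pi^U)>0 .
\end{align*}

(ii) For every positive sequence $\eta_n\to0$ there is a single potential satisfying Assumption \ref{ass} for which
\begin{align*}
\limsup_{n\to\infty}\frac{\dG(\mu_n,\pi)}{\eta_n\gamma_n^{5/2}}=\infty .
\end{align*}
\end{theorem}

RLMC itself stops short of this barrier.

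\begin{proposition}\label{two}
Let $d\geq1$ and let Assumption \ref{steps} hold. There is a regular potential satisfying Assumption \ref{ass} for which the chain \eqref{rlmc}, with any coupling of $\xi$ and $\xi'$ and any starting point, has $\limsup_n\gamma_n^{-2}\dG(\mu_n,\pi)>0$.
\end{proposition}

We now define the \emph{corrected RLMC}. Let $u,u',v$ be uniform on $[0,1]$ and let $B,B'$ be standard Brownian motions in $\R^d$, all independent. A step of size $\gamma$ moves $x$ to the point $Y$ given by
\begin{equation}\label{new}
\begin{aligned}
Z&=x+uu'\gamma\,b(x)+\sqrt2B_{uu'\gamma},\\
Z'&=x+u\gamma\,b(Z)+\sqrt2B_{u\gamma},\\
G&=b(x+vB_\gamma)-b(x-vB_\gamma),\\
D&=-\frac{(1-v^2)^2}{2\sqrt2}\,\gamma\,\big(b(x+vB'_\gamma+\gamma G)-b(x+vB'_\gamma)\big),\\
Y&=x+\gamma\,b(Z')+\sqrt2B_\gamma+D .
\end{aligned}
\end{equation}
By Brownian scaling, this is a scheme in the sense of Definition \ref{rk}, with $s=7$.

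\begin{theorem}\label{upper}
Let $d\geq1$, and let Assumptions \ref{ass} and \ref{steps} hold with $\omega<m/5$. The corrected RLMC started at $x$ satisfies
\begin{align*}
\dG(\mu_n,\delta_xP_{t_n})+\dG(\mu_n,\pi)\leq C(1+|x|^4)\,\gamma_n^{5/2},\qquad n\geq1,
\end{align*}
where $C$ depends only on $m$, $L$, $d$ and $\Gamma$.
\end{theorem}

\begin{remark}
The steps $\gamma_n=\min\{1,\theta/n\}$ have $\omega=1/(2\theta)$. For $\theta>5/(2m)$, Theorem \ref{upper} therefore gives the error $O(n^{-5/2})$ after $7n$ gradient evaluations, where \cite{LSS} gives $O(n^{-1/2})$. Since Assumption \ref{steps} forces $\gamma_n\geq c/n$, Theorem \ref{lower} shows that for $d\geq2$ no scheme of the class, with any such steps, has a better power of $n$.
\end{remark}

\begin{remark}
Theorem \ref{lower} holds a fortiori for $W_1$ and $W_2$. We do not know whether it holds for $d=1$. It says nothing about samplers outside Definition \ref{rk}, such as those that use momentum, rejection, a postprocessor, or coefficients depending on $\gamma$. Momentum and rejection do give a better dependence on the accuracy \cite{SN,CCRZ}. We do not track the dependence of the constants on $d$ or $L/m$.
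\end{remark}

\section{The order barrier}\label{seclow}
In Subsection \ref{lowpre} we define the spurious drift and state three lemmas. Theorem \ref{lower} and Proposition \ref{two} are deduced from them in Subsection \ref{lowpf}, and the lemmas are proved in Subsection \ref{lowlem}.

\subsection{Preliminaries}\label{lowpre}
Fix a scheme. Write $\beta_l=a_{s+1,l}$, $\alpha=c_{s+1,s+1}$ and $\sigma_l=c_{ll}-2c_{l,s+1}+\alpha$, and define the entire functions
\begin{align*}
\mathsf a(\lambda)=1-\E e^{-\alpha\lambda},\qquad
\mathsf b(\lambda)=\E\sum_{l\leq s}\beta_le^{-c_{ll}\lambda}.
\end{align*}
We have $\mathsf a(0)=0$. By \eqref{cons}, $\mathsf a(\lambda)>0$ for $\lambda>0$ and $\mathsf b(0)=1$.

Let $p_1,p_2\in\R^d$ be linearly independent, and put $p_3=-p_1-p_2$ and $\lambda_j=|p_j|^2$. We call a function of $y\in\R^d$ \emph{periodic} if it is a function of $(p_1\cdot y,p_2\cdot y)$ on the standard two-dimensional torus, and we write $\Av[\,\cdot\,]$ for its mean over that torus. For $\kappa>0$, the ripple and its corrector are
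\begin{align*}
w(y)=2\sum_{j=1}^3\sin(p_j\cdot y),\qquad
\chi_\kappa(y)=-2\kappa\sum_{j=1}^3\frac{\mathsf b(\kappa\lambda_j)}{\mathsf a(\kappa\lambda_j)}\cos(p_j\cdot y)\,p_j .
\end{align*}
Note that $w(0)=0$ and $\nabla w(0)=0$.

Apply the scheme with step size $\kappa$ to the potential $\eps w$. To first order in $\eps$, its mean displacement is $-2\eps\kappa\sum_j\mathsf b(\kappa\lambda_j)\cos(p_j\cdot y)p_j$. Moreover $I-Q^0_\kappa$ multiplies $\cos(p_j\cdot y)$ by $\mathsf a(\kappa\lambda_j)$. With $\id(y)=y$, it follows that
\begin{align}\label{cell}
(Q_\kappa^{\eps w}-I)(\id+\eps\chi_\kappa)=O(\eps^2).
\end{align}
We define the drift $J(\kappa)\in\R^d$ as the coefficient of $\eps^3$ in the Taylor expansion of
\begin{align*}
\Av\big[e^{-\eps w}(Q_\kappa^{\eps w}-I)(\id+\eps\chi_\kappa)\big].
\end{align*}
It is continuous in $\kappa$. The next lemma is the core of the argument.

\begin{lemma}\label{drift}
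If $d\geq2$, then for every scheme one can choose $p_1,p_2$ so that $J(1)\neq0$.
\end{lemma}

The second lemma turns a failure of invariance into a lower bound. It holds for arbitrary Markov kernels $Q_{\gamma_n}$, provided the laws $\mu_n$ have finite first moments.

\begin{lemma}\label{tel}
Let $f_N,\dots,f_{N'}$ be test functions and put $R_n=Q_{\gamma_n}f_n-f_n$. If all $[f_n]$ and $[R_n]$ are finite, then
\begin{align*}
\Big|\sum_{n=N+1}^{N'}\pi(R_n)\Big|\leq\Big([f_N]+[f_{N'}]+\sum_{n=N+1}^{N'}\big([R_n]+[f_n-f_{n-1}]\big)\Big)\max_{N\leq n\leq N'}\dG(\mu_n,\pi).
\end{align*}
\end{lemma}

\begin{lemma}\label{transfer}
Suppose that $J(1)\neq0$ and that Assumption \ref{steps} holds. Let $U_0$ be a regular potential satisfying Assumption \ref{ass}, and let $\delta>0$. There is $c>0$ such that, for all large $N$, one of the two potentials
\begin{align*}
U_\pm(x)=U_0(x)\pm\delta\gamma_N\,w(x/\sqrt{\gamma_N})
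\end{align*}
has $\dG(\mu_n,\pi)\geq c\gamma_N^{5/2}$ for some $n\geq N$.
\end{lemma}

\subsection{Proofs of Theorem \ref{lower} and Proposition \ref{two}}\label{lowpf}

\begin{proof}[Proof of Theorem \ref{lower}]
Choose $w$ by Lemma \ref{drift}. Let $\mathcal U$ be the set of potentials that satisfy Assumption \ref{ass}, vanish at $0$, and have a uniformly continuous Hessian. It is complete for the metric $\|\nabla^2U-\nabla^2\tilde U\|$. Let $\mathcal U_0$ consist of the regular elements whose Hessian eigenvalues stay in a compact subset of $(m,L)$. This subset is dense: mollify, subtract an affine function, and take a convex combination with $(m+L)|x|^2/4$.

If $U_0\in\mathcal U_0$ and $\delta$ is small, then for every $N$ the potentials $U_\pm$ belong to $\mathcal U$ and lie at distance $\delta\|\nabla^2w\|$ from $U_0$. As $\gamma_n\leq\gamma_N$ for $n\geq N$, Lemma \ref{transfer} gives (i). As $\eta_n\to0$, it also shows that each of the sets
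\begin{align*}
\mathcal O_k=\big\{U\in\mathcal U:\ \dG(\mu_n^U,\pi^U)>k\eta_n\gamma_n^{5/2}\text{ for some }n\geq k\big\},\qquad k\geq1,
\end{align*}
is dense. These sets are open, because $\mu_n^U$ and $\pi^U$ are continuous in $U$ for $W_1$. For $\mu_n^U$ this follows by using the same random inputs for both potentials, and for $\pi^U$ by dominated convergence. By Baire's theorem $\bigcap_k\mathcal O_k$ is not empty, which proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{two}]
Let $U$ be regular, take $f_n(x)=x_1$, and put $\bar X_t=x+tb(x)+\sqrt2B_t$. Whatever the coupling, $R_n(x)=\int_0^{\gamma_n}\E b_1(\bar X_t)\dif t$, so $[R_n]\leq C\gamma_n$. When $x$ is drawn from $\pi$, an integration by parts in $x$ gives
\begin{align*}
\frac{\dif}{\dif t}\E b_1(\bar X_t)=\E\big[b(x)\cdot\nabla b_1(\bar X_t)+\Delta b_1(\bar X_t)\big]=t\,\E\big[H(x):\nabla^2b_1(\bar X_t)\big].
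\end{align*}
Since $\pi(b_1)=0$, we get $\pi(R_n)=\frac16\gamma_n^3\,\pi(H:\nabla^2b_1)+o(\gamma_n^3)$.

Take $U(x)=\frac\ell2|x|^2+\eps(\sin x_1-x_1)$ with $\ell=(m+L)/2$. Then $\pi(H:\nabla^2b_1)=\eps\ell e^{-1/(2\ell)}+O(\eps^2)$, which is nonzero for small $\eps>0$. Apply Lemma \ref{tel} with the last $N'$ such that $t_{N'}\leq t_N+1$. By \eqref{ratio} its left side is at least $c\gamma_N^2$ for large $N$, and the factor in front of the maximum is bounded.
\end{proof}

\subsection{Proofs of Lemmas}\label{lowlem}

\begin{proof}[Proof of Lemma \ref{drift}]
We take $\kappa=1$ and write $\lambda=(\lambda_1,\lambda_2,\lambda_3)$.

(i) \emph{Analytic form of $J(1)$.} The corrector depends linearly on the Fourier modes of $w$, so the coefficient of $\eps^3$ is trilinear in these modes. Only triples of frequencies with sum zero survive the mean $\Av$. Among $\pm p_1,\pm p_2,\pm p_3$, these are $\{p_1,p_2,p_3\}$ and its negative. We may therefore compute $J(1)$ as follows. Replace $\eps w$ by
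\begin{align*}
\tilde w(y)=\sum_{j=1}^3\eps_je^{\ii p_j\cdot y},\qquad\text{whose corrector is}\quad-\ii\sum_{j=1}^3\eps_j\frac{\mathsf b(\lambda_j)}{\mathsf a(\lambda_j)}e^{\ii p_j\cdot y}p_j .
\end{align*}
Expand in formal power series, take the term in $\eps_1\eps_2\eps_3$, set $\eps_j=-\ii$, and add the complex conjugate.

For the potential $\tilde w$ the stages are $Z_k=y+\sqrt2\zeta_k+\ii\sum_jr_{kj}p_j$, where
\begin{align}\label{rec}
r_{kj}=-\eps_j\sum_{l<k}a_{kl}\,e^{\ii p_j\cdot(y+\sqrt2\zeta_l)}\exp\Big(-\sum_{j'}(p_j\cdot p_{j'})\,r_{lj'}\Big).
\end{align}
By induction on $k$, every coefficient of the series $r_{kj}$ is a real polynomial in the entries of $a$, the inner products $p_j\cdot p_{j'}$, and the exponentials $e^{\ii p_j\cdot(y+\sqrt2\zeta_l)}$. Given $(a,c)$, the expectation of a product of factors $e^{\ii\sqrt2p_j\cdot\zeta_l}$ is the exponential of a real linear form in the inner products. These inner products are linear in $\lambda$, because $p_1+p_2+p_3=0$.

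Since $(a,c)$ is bounded, there are thus entire functions $\Psi_j,\Theta_j$ on $\mathbb C^3$, real on $\R^3$, with the following properties. The coefficient of $\eps_1\eps_2\eps_3$ in $e^{-\tilde w}(Q_1^{\tilde w}-I)\id$ is $\ii\sum_j\Psi_j(\lambda)p_j$. The coefficient of $\eps_2\eps_3$ in $e^{-\tilde w}(Q_1^{\tilde w}-I)e^{\ii p_1\cdot y}$ is $\Theta_1(\lambda)$, and likewise for $\Theta_2,\Theta_3$. Consequently
\begin{align*}
J(1)=-2\sum_{j=1}^3F_j(\lambda)\,p_j,\qquad F_j(\lambda)=\Psi_j(\lambda)-\frac{\mathsf b(\lambda_j)}{\mathsf a(\lambda_j)}\Theta_j(\lambda).
\end{align*}

(ii) \emph{The pole at $\lambda_1=0$.} Suppose that $J(1)=0$ for all independent $p_1,p_2$. Then $F_1=F_2=F_3$ whenever $\lambda$ is the triple of squared side lengths of a nondegenerate triangle. Here we use $d\geq2$. Such triples form an open subset of $\R^3$, so the entire function $\mathsf a(\lambda_1)\mathsf a(\lambda_2)(F_1-F_2)$ vanishes on $\mathbb C^3$. At $\lambda_1=0$ it equals $-\mathsf a(\lambda_2)\Theta_1(0,\lambda_2,\lambda_3)$. As $\mathsf a\not\equiv0$, we obtain
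\begin{align}\label{res}
\Theta_1(0,\lambda_2,\lambda_3)=0\qquad\text{for all }\lambda_2,\lambda_3\in\mathbb C.
\end{align}

(iii) \emph{Right triangles.} Let $p_2\perp p_3$, so that $\lambda_1=\lambda_2+\lambda_3$, and set $\eps_1=0$. Given $(a,c)$, the components of the stages along $p_2$ and along $p_3$ are independent, and they involve only $\eps_2$ and only $\eps_3$ respectively. Hence
\begin{align*}
e^{-\tilde w}Q_1^{\tilde w}e^{\ii p_1\cdot y}=\E\prod_{j=2,3}\Big(\exp(-\eps_je^{\ii p_j\cdot y})\ \E\big[e^{-\ii p_j\cdot Z_{s+1}}\,\big|\,a,c\big]\Big).
\end{align*}
By \eqref{rec}, the coefficient of $\eps_j$ in the $j$-th factor is $-q(\lambda_j)$, where $q$ is the random entire function
\begin{align*}
q(z)=e^{-\alpha z}+z\sum_{l\leq s}\beta_le^{-\sigma_lz}.
\end{align*}
The coefficient of $\eps_2\eps_3$ in $e^{-\tilde w}e^{\ii p_1\cdot y}$ is $1$. Therefore
\begin{align*}
\Theta_1(\lambda_2+\lambda_3,\lambda_2,\lambda_3)=\E[q(\lambda_2)q(\lambda_3)]-1
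\end{align*}
for positive $\lambda_2,\lambda_3$, and then for all complex $\lambda_2,\lambda_3$.

Take $\lambda_2=\ii t$ and $\lambda_3=-\ii t$ with $t>0$. By \eqref{res} we have $\E|q(\ii t)|^2=1$. Since $|e^{-\ii\alpha t}|=1$, this implies
\begin{align*}
\E\Big|\sum_{l\leq s}\beta_le^{-\ii\sigma_lt}\Big|^2\leq\frac4{t^2}.
\end{align*}
By dominated convergence, the average of the left side over $t\in[T,2T]$ tends, as $T\to\infty$, to $\E\sum_\sigma(\sum_{l:\sigma_l=\sigma}\beta_l)^2$, where $\sigma$ runs over the distinct values of the $\sigma_l$. This limit must be zero. So $\sum_l\beta_l=0$ almost surely, contrary to \eqref{cons}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{tel}]
With $\rho_n=\mu_n-\pi$, the relation $\mu_n=\mu_{n-1}Q_{\gamma_n}$ gives
\begin{align*}
\pi(R_n)=\rho_n(f_n)-\rho_{n-1}(f_{n-1})-\rho_{n-1}(R_n+f_n-f_{n-1}).
\end{align*}
Sum over $n$ and use $|\rho_n(f)|\leq[f]\,\dG(\mu_n,\pi)$.
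\end{proof}

\begin{proof}[Proof of Lemma \ref{transfer}]
Constants in this proof do not depend on $N$ or $n$. Let $\pi_0\propto e^{-U_0}$. Since $\pi_0(\nabla F)=\pi_0(F\nabla U_0)$ and $J(1)\cdot\nabla U_0\not\equiv0$, we can choose $F\in\mathcal C_c^\infty(\R^d)$ and $\kappa_0\in(0,1)$ such that
\begin{align}\label{sign}
\pi_0(\nabla F)\cdot J(\kappa)\geq1,\qquad\kappa\in[\kappa_0,1].
\end{align}

(i) \emph{A two-scale test function.} For the moment, regard $x,y\in\R^d$, $\kappa\in[\kappa_0,1]$ and small $\tau,\eps\in\R$ as independent variables. Define
\begin{align*}
f(x,y)&=F(x)+\eps\tau\,\nabla F(x)\cdot\chi_\kappa(y),\\
z_k&=\sqrt{2\kappa}\,\zeta_k-\kappa\sum_{l<k}a_{kl}\big(\tau\nabla U_0(x+\tau z_l)+\eps\nabla w(y+z_l)\big),\\
\Rcal&=\E f(x+\tau z_{s+1},y+z_{s+1})-f(x,y).
\end{align*}
When $y=x/\tau$, the points $x+\tau z_k$ are the stages of a step of size $\kappa\tau^2$ for the potential $U_0+\eps w(\cdot/\tau)$.

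Let $\zeta^*=1+\max_k|\zeta_k|$, which has moments of all orders. We have $|z_k|\leq C(\zeta^*+|\tau||x|)$, and each derivative of $z_k$ is bounded by a polynomial in $\zeta^*+|x|$. For small $\tau$, the condition $x+\tau z_{s+1}\in\operatorname{supp}F$ forces $|x|\leq C\zeta^*$. Thus $\Rcal$ is smooth in all five variables, periodic in $y$, and has bounded derivatives of every order. Furthermore
\begin{align}\label{tau0}
\Rcal|_{\tau=0}=0,\qquad\partial_\tau\Rcal|_{\tau=0}=\nabla F(x)\cdot(Q_\kappa^{\eps w}-I)(\id+\eps\chi_\kappa)(y),
\end{align}
and $\Rcal|_{\eps=0}$ does not depend on $y$. By \eqref{cell} and Taylor's formula,
\begin{align}\label{dec}
\Rcal=\tau\eps^2\Rcal_1+\tau^2\Rcal_2+\tau^2\eps\Rcal_3,
\end{align}
where the $\Rcal_j$ have bounded derivatives and $\Rcal_2$ does not depend on $y$.

(ii) \emph{Its mean.} Consider the smooth function
\begin{align*}
A(\tau,\eps,\kappa)=\frac{\pi_0\big(\Av[e^{-\eps w}\Rcal]\big)}{\Av[e^{-\eps w}]},
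\end{align*}
where $\Av$ acts on $y$ and $\pi_0$ on $x$. It vanishes at $\tau=0$. At $\eps=0$ the $z_k$ do not depend on $y$. So $\partial_\eps(e^{-\eps w}\Rcal)|_{\eps=0}$ is, as a function of $y$, a superposition of translates of $w$, $\nabla w$ and $\chi_\kappa$, which all have mean zero. Hence $\partial_\eps A(\tau,0,\kappa)=0$, and we can write
\begin{align}\label{odd}
A(\tau,\eps,\kappa)-A(\tau,-\eps,\kappa)=\tau\eps^3\tilde A(\tau,\eps,\kappa)
\end{align}
with $\tilde A$ smooth. Since $\Av[e^{-\eps w}]=1+O(\eps^2)$, it follows from \eqref{cell}, \eqref{tau0} and \eqref{sign} that $\tilde A(0,0,\kappa)=2\pi_0(\nabla F)\cdot J(\kappa)\geq2$.

(iii) \emph{Conclusion.} Now let $\tau=\sqrt{\gamma_N}$ and $\kappa_n=\gamma_n/\gamma_N$, and let $N'$ be the last index with $t_{N'}\leq t_N+T$. By \eqref{ratio}, we can fix $T>0$ so that, for large $N$, $\kappa_n\geq\kappa_0$ whenever $N\leq n\leq N'$. Then $T\tau^{-2}-1\leq N'-N\leq T\kappa_0^{-1}\tau^{-2}$.

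Let $f_n^\pm$ and $R_n^\pm$ be the functions of $x$ obtained from $f$ and $\Rcal$ by setting $y=x/\tau$, $\eps=\pm\delta\tau^2$ and $\kappa=\kappa_n$. Then $R_n^\pm=Q^{U_\pm}_{\gamma_n}f_n^\pm-f_n^\pm$. Each derivative in $y$ costs a factor $\tau^{-1}$, so the definition of $f$ and \eqref{dec} give
\begin{align*}
[f_n^\pm]\leq C,\qquad[f_n^\pm-f_{n-1}^\pm]\leq C(\kappa_{n-1}-\kappa_n),\qquad[R_n^\pm]\leq C\tau^2 .
\end{align*}
The factor in front of the maximum in Lemma \ref{tel} is therefore bounded.

If $\phi(x,y)$ is periodic in $y$ and has bounded derivatives of all orders, then
\begin{align*}
\int\phi(x,x/\tau)\,\pi_0(\dif x)=\pi_0(\Av[\phi])+O(\tau^8).
\end{align*}
To see this, expand $\phi$ in a Fourier series in $y$ and integrate by parts in $x$, using that $e^{-U_0}$ is a Schwartz function. Applied to $e^{-\eps w}\Rcal$ and to $e^{-\eps w}$, it yields $\pi^{U_\pm}(R_n^\pm)=A(\tau,\pm\delta\tau^2,\kappa_n)+O(\tau^8)$. By \eqref{odd}, for large $N$,
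\begin{align*}
\pi^{U_+}(R_n^+)-\pi^{U_-}(R_n^-)\geq\delta^3\tau^7,\qquad N<n\leq N'.
\end{align*}
So for one of the two signs $|\sum_{n=N+1}^{N'}\pi^{U_\pm}(R_n^\pm)|\geq T\delta^3\tau^5/4$, and Lemma \ref{tel} gives the claim.
\end{proof}

\section{Convergence of the corrected RLMC}\label{secup}
In this section $Q_\gamma$ is the kernel of \eqref{new} and $\gamma\leq1$. Constants depend only on $m,L,d$ and, where the step sequence appears, on $\Gamma$.

It suffices to prove Theorem \ref{upper} for regular $U$, and for smooth $h\in\Gcal$ whose derivatives are all bounded. Indeed, mollification preserves $\Gcal$, and it preserves Assumption \ref{ass} once a linear term is subtracted. The mollified gradients converge uniformly, so for fixed $n$ the laws $\mu_n$, $\delta_xP_{t_n}$ and $\pi$ converge in $W_1$. We make this reduction throughout.

\subsection{Preliminaries}
Let $\vartheta(t)=(t^{-1/2}+t)e^{-mt}$. We need bounds on the semigroup that do not involve $\nabla^3U$.

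\begin{lemma}\label{semi}
For $t>0$, $h\in\Gcal$ and $|g|\leq V$,
\begin{align*}
[P_th]+\|\nabla^3P_th\|_\pi\leq C\vartheta(t),\qquad|\nabla P_tg|\leq C\vartheta(t)V .
\end{align*}
\end{lemma}

The main estimate says that the one-step error gains half an order when it is integrated against $\pi$.

\begin{lemma}\label{onestep}
For $f\in\mathcal C^3(\R^d,\R)$ with $[f]<\infty$,
\begin{align}
|(Q_\gamma-P_\gamma)f|&\leq C\gamma^3[f]\,V,\label{point}\\
\big|\pi\big((Q_\gamma-P_\gamma)f\big)\big|&\leq C\gamma^{7/2}\big([f]+\|\nabla^3f\|_\pi\big).\label{mean}
\end{align}
\end{lemma}

\begin{lemma}\label{sum}
If $\omega<m/5$ and $0\leq a\leq5/2$, then
\begin{align*}
\vartheta(t_n)+\sum_{k=1}^{n-1}\gamma_k^{1+a}\vartheta(t_n-t_k)\leq C\gamma_n^a .
\end{align*}
\end{lemma}

The last lemma is a rough bound, which lets us replace $\mu_n$ by $\pi$. We set $\gamma_0=\gamma_1$.

\begin{lemma}\label{rough}
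If $\omega<m/5$, then for $n\geq0$,
\begin{align*}
\mu_n(V^2)\leq CV(x)^2,\qquad|\mu_n-\pi|(V)\leq CV(x)^2\gamma_n^{1/2}.
\end{align*}
\end{lemma}

\subsection{Proof of Theorem \ref{upper}}
\begin{proof}
Let $h\in\Gcal$ and $f_k=P_{t_n-t_k}h$. Then
\begin{align}\label{domino}
\mu_n(h)-P_{t_n}h(x)=\sum_{k=1}^n\mu_{k-1}\big((Q_{\gamma_k}-P_{\gamma_k})f_k\big).
\end{align}
By \eqref{point} and Lemma \ref{rough}, the term $k=n$ is at most $CV(x)^2\gamma_n^3$ in absolute value. For $k<n$, write $\mu_{k-1}=\pi+(\mu_{k-1}-\pi)$, and apply \eqref{mean} to the first part and \eqref{point} to the second. Lemmas \ref{semi} and \ref{rough}, with $\gamma_{k-1}\leq C\gamma_k$, bound the $k$-th term by
\begin{align*}
C\vartheta(t_n-t_k)\big(\gamma_k^{7/2}+\gamma_k^3\,|\mu_{k-1}-\pi|(V)\big)\leq CV(x)^2\gamma_k^{7/2}\vartheta(t_n-t_k).
\end{align*}
Lemma \ref{sum} now gives $\dG(\mu_n,\delta_xP_{t_n})\leq CV(x)^2\gamma_n^{5/2}$. Finally, by the invariance of $\pi$,
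\begin{align*}
|P_{t_n}h(x)-\pi(h)|\leq\|\nabla P_{t_n}h\|\int|x-y|\,\pi(\dif y)\leq CV(x)\vartheta(t_n)\leq CV(x)\gamma_n^{5/2}.
\end{align*}
The triangle inequality gives the bound on $\dG(\mu_n,\pi)$.
\end{proof}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma \ref{semi}]
Since $H\succeq m{\rm I}_d$, the gradient bound and the reverse local Poincar\'e inequality \cite[Theorem 4.7.2]{BGL} give
\begin{align}\label{be}
\|\nabla P_t\phi\|\leq e^{-mt}\|\nabla\phi\|,\qquad|\nabla P_t\phi|^2\leq\theta(t)^2P_t(\phi^2),\qquad\theta(t)^2=\frac m{e^{2mt}-1}.
\end{align}
Note that $\theta\leq C\vartheta$. From $x\cdot b(x)\leq-m|x|^2$ we get $\Acal V^2\leq-2mV^2+C$, hence
\begin{align}\label{lyap}
P_tV^2\leq e^{-2mt}V^2+C\min\{t,1\}.
\end{align}
The bound on $\nabla P_tg$ follows.

The commutation rule $\nabla\Acal=\Acal\nabla-H\nabla$ gives
\begin{align*}
\nabla P_th=P_t\nabla h-\int_0^tP_{t-r}(H\nabla P_rh)\,\dif r .
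\end{align*}
Differentiating this and using \eqref{be}, we find
\begin{align*}
\|\nabla^2P_th\|\leq Ce^{-mt}+C\int_0^t\theta(t-r)e^{-mr}\dif r\leq C(1+t)e^{-mt}.
\end{align*}
For the third derivative we use the integrated Bochner identity $\|\Acal\phi\|_\pi^2=\|\nabla^2\phi\|_\pi^2+\pi(\nabla\phi\cdot H\nabla\phi)$, in which $\nabla^2\phi$ carries the Hilbert--Schmidt norm. Applied to the components of $\nabla P_th$, it gives
\begin{align*}
\|\nabla^3P_th\|_\pi\leq\|\Acal\nabla P_th\|_\pi\leq\|\nabla P_t\Acal h\|_\pi+L\|\nabla P_th\|\leq\theta(t)\|\Acal h\|_\pi+Le^{-mt}.
\end{align*}
It remains to note that $|\Acal h|\leq d+L|x|$.
\end{proof}

For the proofs of Lemmas \ref{onestep} and \ref{rough}, let $X$ solve \eqref{ld} from $x$, driven by the Brownian motion $B$ of \eqref{new}. Put
\begin{align*}
K=1+|x|+\gamma^{-1/2}\sup_{t\leq\gamma}|B_t|,\qquad\text{so that}\quad\E K^{2j}\leq C_jV(x)^j .
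\end{align*}
The Lipschitz property of $b$ and Gronwall's lemma give, for $t\leq\gamma$, the pathwise bounds
\begin{equation}\label{path}
\begin{aligned}
|X_t-x|+|Z-x|+|Z'-x|&\leq CK\gamma^{1/2},\\
|X_t-x-\sqrt2B_t|+|Z'-x-\sqrt2B_{u\gamma}|&\leq CK\gamma,\\
|Z'-X_{u\gamma}|+|Y-X_\gamma|&\leq CK\gamma^{3/2},\\
|G|\leq CKv\gamma^{1/2},\qquad|D|&\leq CK\gamma^{5/2}.
\end{aligned}
\end{equation}
Let $T_t\phi(x)=\E\phi(x+B_t)$ be the heat semigroup. The leading one-step error will be expressed through the matrix field
\begin{align*}
S_\gamma(x)=\frac1{4\gamma}\E\big(b(x+\sqrt2B_{u\gamma})-b(x+\sqrt2B_{u'\gamma})\big)^{\otimes2}-\frac12\int_0^1(1-r)^2\big(T_{r\gamma}H(x)\big)^2\dif r .
\end{align*}
Its first term comes from the variance of the random quadrature, and its second from $D$. Both are bounded by a constant. They need not cancel pointwise, but the following additional lemma shows that they cancel weakly.

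\begin{lemma}\label{weak}
For every matrix field $\Phi\in W^{1,1}(\R^d)$,
\begin{align*}
\Big|\int\Phi:S_\gamma\,\dif x\Big|\leq C\gamma^{1/2}\int|\nabla\Phi|\,\dif x .
\end{align*}
\end{lemma}

\begin{proof}
Write $A\simeq A'$ if $A-A'$ satisfies the asserted bound. For a bounded matrix field $A$ and $z\in\R^d$,
\begin{align}\label{shift}
\Big|\int\Phi(x):\big(A(x+z)-A(x)\big)\dif x\Big|\leq C|z|\,\|A\|\int|\nabla\Phi|\,\dif x .
\end{align}
Fix $u,u'$ and let $t=|u-u'|\gamma$. Apply \eqref{shift} to the fields $A(x)=\gamma^{-1}(b(x+y)-b(x))^{\otimes2}$, which are bounded by $L^2|y|^2/\gamma$. As $\sqrt2(B_{u\gamma}-B_{u'\gamma})$ and $B_t-B'_t$ have the same law, we obtain
\begin{align*}
\frac1{4\gamma}\E\big(b(x+\sqrt2B_{u\gamma})-b(x+\sqrt2B_{u'\gamma})\big)^{\otimes2}
&\simeq\frac1{4\gamma}\E\big(b(x+B_t)-b(x+B_t')\big)^{\otimes2}\\
&=\frac1{2\gamma}\operatorname{Cov}\big(b(x+B_t)\big).
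\end{align*}
It\^o's isometry for the martingale $r\mapsto T_{t-r}b(x+B_r)$, followed by \eqref{shift}, gives
\begin{align*}
\frac1{2\gamma}\operatorname{Cov}\big(b(x+B_t)\big)=\frac1{2\gamma}\int_0^tT_{t-r}\big((T_rH)^2\big)(x)\,\dif r\simeq\frac12\int_0^{|u-u'|}\big(T_{r\gamma}H(x)\big)^2\dif r .
\end{align*}
Averaging over $u,u'$ and using $\PP(|u-u'|>r)=(1-r)^2$, we get $S_\gamma\simeq0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{onestep}]
In this proof $O(\gamma^a)$ denotes a quantity bounded by $C\gamma^a[f]V(x)$. Let $\mathcal E=Y-X_\gamma$. For $\ell\in[0,1]$ put $\Xi_\ell^1=X_\gamma-x+\ell\mathcal E$ and $\Xi^2_\ell=\ell\sqrt2B_\gamma$, and define
\begin{align*}
\Omega(x)=\sum_{j=1,2}\int_0^1\E\big[K^2\,|\nabla^2f(x+\Xi^j_\ell)-\nabla^2f(x)|\big]\dif\ell .
\end{align*}
Steps (i)--(iii) below show that
\begin{align}\label{local}
\big|(Q_\gamma-P_\gamma)f(x)-\gamma^3\,\nabla^2f(x):S_\gamma(x)\big|\leq C\gamma^{7/2}[f]V(x)+C\gamma^3\Omega(x).
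\end{align}
We start from Taylor's formula
\begin{align*}
f(Y)-f(X_\gamma)=\nabla f(X_\gamma)\cdot\mathcal E+\int_0^1(1-\ell)\,\nabla^2f(x+\Xi^1_\ell):\mathcal E^{\otimes2}\,\dif\ell .
\end{align*}
Since $u$ is independent of $X$, we may replace $\mathcal E$ by $\gamma(b(Z')-b(X_{u\gamma}))+D$ in the expectation of the first term. By \eqref{path}, this vector is bounded by $CK\gamma^{5/2}$. With $F=\nabla f(x+\sqrt2B_\gamma)$, it follows that
\begin{align}\label{lin}
\E[\nabla f(X_\gamma)\cdot\mathcal E]=\gamma\,\E\big[F\cdot(b(Z')-b(X_{u\gamma}))\big]+\E[F\cdot D]+O(\gamma^{7/2}).
\end{align}

(i) \emph{The quadratic term.} Let $M=\gamma b(x+\sqrt2B_{u\gamma})-\int_0^\gamma b(x+\sqrt2B_t)\dif t$. By \eqref{path}, $|\mathcal E|\leq CK\gamma^{3/2}$ and $|\mathcal E-M|\leq CK\gamma^2$. Up to the errors allowed in \eqref{local}, the quadratic term therefore has expectation $\frac12\nabla^2f(x):\E M^{\otimes2}$. Given $B$, the vector $M$ is centered, so
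\begin{align*}
\tfrac12\E M^{\otimes2}=\frac{\gamma^2}4\E\big(b(x+\sqrt2B_{u\gamma})-b(x+\sqrt2B_{u'\gamma})\big)^{\otimes2}.
\end{align*}
This is $\gamma^3$ times the first term of $S_\gamma$.

(ii) \emph{The nested midpoint.} We show that the first term on the right of \eqref{lin} is $O(\gamma^{7/2})$. Condition on $u$ and put $t=u\gamma$. Let $\bar X_r=x+rb(x)+\sqrt2B_r$ and $\tilde b=b-b(x)$, and let $(\mathcal F_r)$ be the filtration of $B$. For $r<t$ and $z\in\R^d$ define
\begin{align*}
\varphi_r(z)=\E\big[F\cdot b(\bar X_t+z)\,\big|\,\mathcal F_r\big],\qquad\text{so that}\quad\nabla\varphi_r(z)=-\E\big[H(\bar X_t+z)F\,\big|\,\mathcal F_r\big].
\end{align*}
Then $|\nabla\varphi_r|\leq C[f]$. In the last expectation, absorb $z$ into the Gaussian increment $\sqrt2(B_t-B_r)$. A further derivative in $z$ then falls on $F$ or on the Gaussian density, so $|\nabla^2\varphi_r|\leq C[f](t-r)^{-1/2}$.

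Since $Z'=\bar X_t+t\tilde b(\bar X_{u't})$, Taylor's formula for $\varphi_r$ gives
\begin{align*}
\E[F\cdot b(Z')]&=\frac1t\int_0^t\E\varphi_r\big(t\tilde b(\bar X_r)\big)\dif r\\
&=\E[F\cdot b(\bar X_t)]+\int_0^t\E\big[\nabla\varphi_r(0)\cdot\tilde b(\bar X_r)\big]\dif r+O(\gamma^{5/2}).
\end{align*}
For the diffusion, $X_r=\bar X_r+I_r$ with $I_r=\int_0^r\tilde b(X_{r'})\dif r'$. Differentiating $F\cdot b(\bar X_t+I_r)$ in $r$ and conditioning on $\mathcal F_r$, we get
\begin{align*}
\E[F\cdot b(X_t)]=\E[F\cdot b(\bar X_t)]+\int_0^t\E\big[\nabla\varphi_r(I_r)\cdot\tilde b(X_r)\big]\dif r .
\end{align*}
We have $|I_r|\leq CK\gamma^{3/2}$ and $|\tilde b(X_r)|\leq CK\gamma^{1/2}$. The two integrands thus differ by at most $C[f]V(x)(\gamma^2(t-r)^{-1/2}+\gamma^{3/2})$. Hence $\E[F\cdot(b(Z')-b(X_t))]=O(\gamma^{5/2})$, as required.

(iii) \emph{The correction.} Condition on $v$ and let $\bar H=T_{v^2\gamma}H(x)$. Averaging over $B'$ turns the difference in the definition of $D$ into $T_{v^2\gamma}b(x+\gamma G)-T_{v^2\gamma}b(x)$. Since $\|\nabla^2T_tb\|\leq Ct^{-1/2}$ and $|G|\leq CKv\gamma^{1/2}$, this differs from $-\gamma\bar HG$ by at most $CK^2\gamma^{5/2}$. Therefore
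\begin{align*}
\E[F\cdot D]=\frac{(1-v^2)^2}{2\sqrt2}\gamma^2\,\E[F\cdot\bar HG]+O(\gamma^{7/2}).
\end{align*}
Now insert
\begin{align*}
F=\nabla f(x)+\sqrt2\,\nabla^2f(x)B_\gamma+\sqrt2\int_0^1\big(\nabla^2f(x+\Xi_\ell^2)-\nabla^2f(x)\big)B_\gamma\,\dif\ell .
\end{align*}
The first term contributes nothing, because $G$ is odd in $B_\gamma$. The third contributes at most $C\gamma^3\Omega(x)$. Gaussian integration by parts gives $\E[GB_\gamma^{\mathsf T}]=-2v\gamma\bar H$, so the second contributes
\begin{align*}
-\gamma^3v(1-v^2)^2\,\nabla^2f(x):\bar H^2 .
\end{align*}
Integrating over $v$ and substituting $r=v^2$ produces the second term of $S_\gamma$. This proves \eqref{local}. Since $S_\gamma$ is bounded and $\Omega\leq C[f]V$, we obtain \eqref{point}.

(iv) \emph{Integration against $\pi$.} In proving \eqref{mean} we may assume that $\|\nabla^3f\|_\pi<\infty$ and, by \eqref{point}, that $\gamma$ is small. Lemma \ref{weak}, with $\Phi$ equal to $\nabla^2f$ times the density of $\pi$, gives
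\begin{align*}
|\pi(\nabla^2f:S_\gamma)|\leq C\gamma^{1/2}\big([f]+\|\nabla^3f\|_\pi\big).
\end{align*}
By \eqref{local}, it remains to prove the same bound for $\pi(\Omega)$.

On the event $\{K>\gamma^{-1/4}\}$ we have $K^2\leq\gamma^{1/2}K^4$, so this event contributes at most $C\gamma^{1/2}[f]$. For the rest, let $\Xi$ be one of the $\Xi_\ell^j$ and let $\ell'\in[0,1]$. Then $|\Xi|\leq CK\gamma^{1/2}$, so on $\{K\leq\gamma^{-1/4}\}$ we have $|U(x+\ell'\Xi)-U(x)|\leq CK^2\gamma^{1/2}\leq C$. For fixed random inputs, $\Xi$ is a $C\gamma$-Lipschitz function of $x$. The change of variables $x\mapsto x+\ell'\Xi$ therefore gives
\begin{align*}
\int\mathbf 1_{\{K\leq\gamma^{-1/4}\}}|\nabla^3f(x+\ell'\Xi)|^2\,\pi(\dif x)\leq C\|\nabla^3f\|_\pi^2 .
\end{align*}
As $|\nabla^2f(x+\Xi)-\nabla^2f(x)|\leq|\Xi|\int_0^1|\nabla^3f(x+\ell'\Xi)|\dif\ell'$, the Cauchy--Schwarz inequality bounds the remaining part of $\pi(\Omega)$ by $C\gamma^{1/2}\|\nabla^3f\|_\pi$.
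\end{proof}

\begin{proof}[Proof of Lemma \ref{sum}]
Choose $\omega'>\omega$ and $m'$ with $5\omega'<m'<m$. Then $\vartheta(t)\leq Ct^{-1/2}e^{-m't}$. By \eqref{ratio}, $\gamma_k^a\leq C\gamma_n^ae^{5\omega'(t_n-t_k)}$ for all $k\leq n$, and $\gamma_k\leq C\gamma_{k+1}$. The case $k=1$ bounds $\vartheta(t_n)$. The function $\psi(t)=t^{-1/2}e^{-(m'-5\omega')t}$ is decreasing, so the sum is at most
\begin{align*}
C\gamma_n^a\sum_{k<n}\gamma_{k+1}\psi(t_n-t_k)\leq C\gamma_n^a\int_0^\infty\psi(t)\,\dif t ,
\end{align*}
and the integral is finite.
\end{proof}

\begin{proof}[Proof of Lemma \ref{rough}]
By \eqref{path}, $|(Q_\gamma-P_\gamma)V^2|\leq C\gamma^{3/2}V^2$. Together with \eqref{lyap}, this gives $Q_\gamma V^2\leq(1-m\gamma)V^2+C\gamma$ for small $\gamma$, and $Q_\gamma V^2\leq CV^2$ for all $\gamma\leq1$. The moment bound follows.

Let $g$ be smooth and compactly supported with $|g|\leq V$. By \eqref{path} and Lemma \ref{semi}, for $t>0$,
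\begin{align}\label{r1}
|(Q_\gamma-P_\gamma)P_tg|\leq C\gamma^{3/2}\vartheta(t)V^2,\qquad|P_tg-\pi(g)|\leq C\vartheta(t)V^2 .
\end{align}
We claim that also
\begin{align}\label{r2}
|(Q_\gamma-P_\gamma)g|\leq C\gamma^{1/2}V^2 .
\end{align}
It suffices to consider small $\gamma$. Let $\xi=\gamma^{-1/2}B_\gamma$, and condition on $u,u',v,B'$ and on the bridge $B^\circ_t=B_t-(t/\gamma)B_\gamma$, $t\leq\gamma$. Let $\hat Y$ be either $Y$ or $X_\gamma$. Then $\hat Y=x+\sqrt{2\gamma}(\xi+\psi(\xi))$, where $|\psi|\leq CK\gamma^{1/2}$ and $\|\nabla\psi\|\leq C\gamma$. So $\xi\mapsto\xi+\psi(\xi)$ is a diffeomorphism, and $\xi+\psi(\xi)$ is standard Gaussian under the density
\begin{align*}
\Lambda=\det({\rm I}_d+\nabla\psi)\,e^{-\xi\cdot\psi-|\psi|^2/2},\qquad|\log\Lambda|\leq CK^2\gamma^{1/2}.
\end{align*}
Using $|1-\Lambda|\leq(1+\Lambda)|\log\Lambda|$, we get
\begin{align*}
|\E g(\hat Y)-\E g(x+\sqrt2B_\gamma)|=|\E[g(\hat Y)(1-\Lambda)]|\leq C\gamma^{1/2}\,\E[K^4(1+\Lambda)].
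\end{align*}
For small $\gamma$ we have $K\leq2(1+|x|+\gamma^{-1/2}\sup_t|B_t^\circ|+|\xi+\psi|)$, so $\E[K^4\Lambda]\leq CV(x)^2$. This proves \eqref{r2}.

Apply \eqref{domino} to $g$. By \eqref{r1}, \eqref{r2} and the moment bound, for $n\geq1$,
\begin{align*}
|\mu_n(g)-\pi(g)|\leq CV(x)^2\Big(\vartheta(t_n)+\gamma_n^{1/2}+\sum_{k<n}\gamma_k^{3/2}\vartheta(t_n-t_k)\Big).
\end{align*}
Now use Lemma \ref{sum} and take the supremum over $g$. For $n=0$ the bound is immediate.
\end{proof}

\end{document}
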